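# A Sharp Finite-Time Buser Inequality for Reversible Diffusions of Nonnegative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P^t$ be the reflecting diffusion associated with a smooth convex potential on a convex domain of $\mathbb R^n$, or with a compact weighted manifold of nonnegative Bakry–Émery Ricci curvature and convex or empty boundary. Let $c$ be its spectral gap. We prove that at every time, and in every dimension, its Cheeger constant satisfies
$$k_t\ \ge\ 1-\frac8{\pi^2}\sum_{j\ \mathrm{odd}}\frac{e^{-j^2ct}}{j^2}.$$
The right side is the Cheeger constant of reflecting Brownian motion on the interval with the same gap, so the bound is optimal for each $t$. It gives $k_t$ exactly for all boxes and all flat tori, and it yields the sharp Buser inequality as $t\to0$. The proof rests on a sharp three-set form of the Poincaré inequality and a symmetrization of the heat flow.

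## 1 Introduction

The conductance method bounds the spectral gap of a reversible chain by the probability flow across its worst cut (Lawler and Sokal [12]). Yuen [17] applied it to a diffusion by regarding $P^t$ as one step of a chain and letting $t\to0$. He evaluated the resulting limit Cheeger bounds on an interval and on a circle, and left higher dimensions open. Two questions arise. How much can the method lose? Can the constants $k_t$ be found in dimension $n$?

Without a curvature assumption the loss is unbounded. In nonnegative curvature, Buser [5] bounded the gap by a multiple of the squared isoperimetric constant; see Ledoux [13], Milman [14] and De Ponti and Mondino [6] for later developments. The semigroup proofs use the spectral estimate $k_t\ge1-e^{-ct}$, and their constant is not optimal. Recently Lai and Sun [11] obtained the optimal constant $\pi^2/4$ for closed manifolds with $\mathrm{Ric}\ge0$. They also solved the half-volume isoperimetric problem on flat tori, extending Hadwiger [8]. Their argument uses isoperimetric hypersurfaces and corresponds to the limit $t\to0$.

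At a fixed positive time, optimal cuts are known in very symmetric spaces, such as spheres (Baernstein and Taylor [1]), Gauss space (Borell [4]) and the circle [17]. We know of no earlier sharp comparison with the spectral gap at positive time. We prove one here. It shows that Yuen's two examples are, at every time, the worst cases for the conductance method among all the processes of Section 1.1.

The rest of this section fixes notation and states the two theorems. Section 2 introduces the symmetrization. The three-set inequality is proved for one-dimensional models in Section 3 and in general in Section 4. Section 5 deduces the main theorem, Section 6 gives applications, and Section 7 lists open problems.

### 1.1 Basic Notation

Let $\mu=e^{-V}\mathrm{vol}$ be a probability measure on a state space $S$ of one of the following types.

**(A)** $S$ is a compact connected smooth Riemannian manifold whose boundary is empty or convex, $V$ is smooth, and $\mathrm{Ric}+\nabla^2V\ge0$.

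**(B)** $S\subset\mathbb R^n$ is open and convex, possibly unbounded, and $V$ is the restriction of a smooth convex function on $\mathbb R^n$.

Put $\mathcal L=\Delta-\nabla V\cdot\nabla$, with Neumann boundary conditions, and $P^t=e^{t\mathcal L}$. Integrals over $S$ are taken with respect to $\mu$. The spectral gap is
$$c=\inf\Big\{\int|\nabla f|^2\Big/\operatorname{Var}f:\ f\in H^1(\mu)\text{ nonconstant}\Big\}.$$
It is positive under (A) and (B). Following [17], set
$$k_t(A)=\frac{\int_AP^t(x,A^c)\,\mu(dx)}{\mu(A)\mu(A^c)},\qquad h_t(A)=\mu(A^c)\,k_t(A).$$
Let $k_t$ be the infimum of $k_t(A)$ over $0<\mu(A)<1$, and $h_t$ the infimum of $h_t(A)$ over $0<\mu(A)\le\frac12$. Then $h_t\ge k_t/2$. By reversibility,
$$1-k_t(A)=\frac{\operatorname{Var}(P^{t/2}1_A)}{\mu(A)\mu(A^c)}.\tag{1}$$
Let $k_0$ and $h_0$ be the upper limits of $k_t/\sqrt t$ and $h_t/\sqrt t$ as $t\to0$. The limit Cheeger bounds of [17, Theorem 2.2] are $c\ge k_0^2/8$ and $c\ge h_0^2/2$.

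### 1.2 Main Results

Define
$$\Psi(r)=\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-j^2r}}{j^2}.$$
For reflecting Brownian motion on an interval, with $A$ one half of it, a Fourier expansion gives $k_t(A)=1-\Psi(ct)$.

**Theorem 1.1.** *Assume (A) or (B). If $f:S\to[0,1]$ is measurable with mean $v$, then for all $t>0$,*
$$\operatorname{Var}(P^{t/2}f)\le v(1-v)\,\Psi(ct).\tag{2}$$
*In particular $2h_t\ge k_t\ge1-\Psi(ct)$. Equality holds for an interval.*

The second theorem is the main tool. Let $\psi\in H^1(\mu)$ take values in $[0,1]$, and suppose that $E=\{0<\psi<1\}$ has positive measure. Write $m$ for the mean of $\psi$ over $S$ and $\theta$ for its mean over $E$, and put
$$M=m(1-m),\qquad T=\mu(E)\,\theta(1-\theta).$$
Expanding squares gives
$$\int_E(\psi-\theta)^2=T-\int\psi(1-\psi)=\operatorname{Var}\psi-(M-T).\tag{3}$$
In particular $0<T\le M$.

**Theorem 1.2.** *Assume (A) or (B). For every such $\psi$,*
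$$\frac1c\int|\nabla\psi|^2\ \ge\ \int_E(\psi-\theta)^2+\frac{2M}\pi\cot\frac{\pi T}{2M}.\tag{4}$$

By (3), inequality (4) is a Poincaré inequality with a remainder:
$$\frac1c\int|\nabla\psi|^2-\operatorname{Var}\psi\ge\frac{2M}\pi(\tan\zeta-\zeta),\qquad\zeta=\frac\pi2\,\frac{M-T}M.\tag{5}$$
Scaling the metric, we assume $c=1$ in Sections 2–5. The cotangent is the supremum of its tangent lines on $(0,\pi/2]$. So (4) is also equivalent to the inequalities, for all $0<z<\pi/2$,
$$\int|\nabla\psi|^2+\int\psi(1-\psi)+T\cot^2z\ \ge\ C(z)M,\qquad C(z)=\frac4{\pi\sin^2z}\int_0^z\cos^2x\,dx.\tag{6}$$

## 2 A Symmetrization that Preserves Means

Parabolic comparison theorems usually rely on decreasing rearrangement (see Bandle [3]). We instead apply Steiner symmetrization to a convex potential of the law of a function. The purpose is property (a) of Lemma 2.1: all the truncations we form have the same normalized mean.

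Let $u\in H^1(\mu)$ be continuous, with values in $[0,1]$ and mean $v\in(0,1)$. Put $\bar v=v(1-v)$ and
$$H(a)=\frac1{\bar v}\int\big[(1-v)(u-a)_++v(a-u)_+\big],\qquad a\in\mathbb R.$$
The function $H$ is convex, and $\bar vH'(a)=v-\mu(u>a)$ for almost every $a$. It equals $(v-a)/v$ for $a\le0$ and $(a-v)/(1-v)$ for $a\ge1$. Since the law of $u$ has connected support, $H$ has a unique minimum point.

For $y\ge0$, let $[a_-(y),a_+(y)]$ be the sublevel set of $H$ of length $y$, and put
$$H^*(y)=H(a_\pm(y))=\min_a\max\{H(a),H(a+y)\}.$$
Then $H^*$ is convex and increasing, and $H^*(y)=y$ for $y\ge1$. Hence $H^*(y)=\mathbb E\max(Y,y)$ for a random variable $Y\in[0,1]$. Let $d_\pm(y)>0$ be the absolute slopes of $H$ at $a_\pm(y)$, taken from inside the sublevel set. Comparing left derivatives gives
$$\frac1{\mathbb P(Y<y)}=\frac1{d_+(y)}+\frac1{d_-(y)}.\tag{7}$$

Define $\ell:\mathbb R\to[0,\infty)$ by $\ell(a_\pm(y))=y$. It maps Lebesgue measure to Lebesgue measure, and $H=H^*\circ\ell$. Finally, let $K$ be the image of the measure $\bar v^{-1}|\nabla u|^2\mu$ under $\ell\circ u$. It is supported in $[0,1]$.

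**Lemma 2.1.** *Let $\phi\in C^1[0,\infty)$ satisfy $\phi(0)=0$ and $\phi'>0$. Fix $y_0>0$ and put $D=\phi(y_0)$. Let $g=\phi'(\ell)1_{\{\ell<y_0\}}$, $G(a)=\int_{-\infty}^ag$, and $\psi=G(u)$. Then $0\le\psi\le D$, and with $E=\{0<\psi<D\}$:*

*(a) $\int\psi=vD$;*

*(b) $\int|\nabla\psi|^2=\bar v\int_{[0,y_0)}\phi'^2\,dK$;*

*(c) $\int\psi(D-\psi)=\bar v\,\mathbb E[D^2-\phi(Y)^2;\,Y<y_0]$;*

*(d) $\mu(E)^{-1}\int_E\psi\int_E(D-\psi)=\bar vD^2\,\mathbb P(Y<y_0)$.*

**Proof.** We have $\int g\,da=D$. Put $B(a)=\int_{-\infty}^agH'$. Since $H=H^*\circ\ell$,
$$B(a)=-\int_{\ell(a)}^{y_0}\phi'(r)\,\mathbb P(Y<r)\,dr\quad\text{if }\ell(a)<y_0,$$
and $B(a)=0$ otherwise. Therefore $\int\psi=\int g(a)\mu(u>a)\,da=vD-\bar vB(\infty)=vD$, which is (a). Part (b) is the chain rule.

In the same way,
$$\int\psi(D-\psi)=-\bar v\int(D-2G)B'\,da=-2\bar v\int gB\,da=\bar v\int_0^{y_0}2\phi(r)\phi'(r)\,\mathbb P(Y<r)\,dr,$$
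which is (c).

Finally, $E=\{a_-(y_0)<u<a_+(y_0)\}$. By (a),
$$\int_E\psi=vD-D\mu(u\ge a_+)=\bar vDd_+,$$
and likewise $\int_E(D-\psi)=\bar vDd_-$. Adding these gives $\mu(E)=\bar v(d_++d_-)$, so (d) follows from (7). Q.E.D.

If $y_0>1$, then (a) and (c) give $\operatorname{Var}\psi=\bar v\,\mathbb E\phi(Y)^2$. Taking $\phi(y)=y$, and applying the Poincaré inequality for general $\phi$, we obtain
$$\operatorname{Var}u=\bar v\,\mathbb EY^2,\qquad\int\phi'^2\,dK\ge\mathbb E\phi(Y)^2.\tag{8}$$

## 3 One-Dimensional Diffusions with Constant Drift

Consider $[0,L]$ with the probability density $\rho$ proportional to $e^{bx}$. Its spectral gap is $\lambda=b^2/4+\pi^2/L^2$. These models also underlie Buser's argument and its refinement in [11].

**Proposition 3.1.** *Suppose $\lambda\ge1$. Let $\psi$ be the truncation to $[0,1]$ of a smooth function on $[0,L]$ with positive derivative, and suppose $E\neq\emptyset$. Then (4) holds with $c$ replaced by $1$, and hence so does (6).*

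**Proof.** For fixed $M-T$, the right side of (5) is nonincreasing in $M$. By (3), $M-T$ depends only on $\psi$ and $E$. If $\psi$ has range $[\psi_1,\psi_2]$, then $(m-\psi_1)(\psi_2-m)\le M$. After an affine change of $\psi$, we may therefore assume that its range is $[0,1]$.

Apply Section 2 to $u=\psi$, so that $\bar v=M$, and put $\sigma(y)=\mathbb P(Y<y)$. Lemma 2.1 with $\phi(y)=y$ and $y_0=1$, together with (3), turns (4) into
$$\int_0^1\big(K'(y)-y^2\sigma'(y)\big)\,dy\ge\frac2\pi\cot\frac{\pi\sigma(1)}2,\qquad\sigma(1)=\frac TM.\tag{9}$$
Here $K'$ is the density of $K$. The function $\sigma$ is smooth on $(0,1)$ and comparable to $y$.

*A lower bound for $K'\sigma'$.* Let $\tau_\pm=|a_\pm'|=\sigma/d_\pm$, so $\tau_++\tau_-=1$. Let $\rho_\pm$ and $\psi'_\pm$ be the values of $\rho$ and $\psi'$ where $\psi=a_\pm(y)$. Since $H''=\rho/(M\psi')$, differentiating (7) and using the definition of $K$ gives
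$$\sigma'=\frac1M\sum_\pm\tau_\pm^3\frac{\rho_\pm}{\psi'_\pm},\qquad K'=\frac1M\sum_\pm\tau_\pm\rho_\pm\psi'_\pm.$$
Let $x_0$ be the point with $\mu(x>x_0)=m$. Since $\rho'=b\rho$,
$$\rho_\pm=\rho(x_0)\pm bMd_\pm,\qquad\rho(x_0)=m\rho(0)+(1-m)\rho(L).$$
Put $\nu=|b|/2$, $\kappa=\rho(x_0)/(2M)$ and $\delta=\tau_+-\tau_-$. By Cauchy–Schwarz,
$$\sqrt{K'\sigma'}\ge\frac1M\sum_\pm\tau_\pm^2\rho_\pm=\kappa(1+\delta^2)+b\sigma\delta\ge\kappa-\frac{\nu^2\sigma^2}\kappa.$$
Moreover,
$$\kappa\ge\tfrac12\big(\sqrt{\rho(0)}+\sqrt{\rho(L)}\big)^2=\nu\coth(\nu L/2)=:\kappa_0.$$
Expressions at $\nu=0$ are read as limits. It follows that
$$K'\sigma'\ge J(\sigma)^2,\qquad J(\sigma)=\kappa_0-\nu^2\sigma^2/\kappa_0>0.\tag{10}$$

*A Sturm comparison.* Substitute $\sigma=\tanh(\nu x)/\tanh(\nu L/2)$ for $0\le x\le L/2$, so that $d\sigma/dx=J(\sigma)$. As a function of $\sigma\in[0,1]$,
$$\xi=\frac{\cos(\pi x/L)}{\cosh(\nu x)}$$
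satisfies $J^2\xi''=-\lambda\xi$ and $\xi'(0)=\xi(1)=0$.

Put $\xi_0=\cos(\pi\sigma/2)$. The Wronskian $\xi'\xi_0-\xi\xi_0'$ vanishes at $0$ and $1$. Its derivative is $\xi\xi_0(\pi^2/4-\lambda/J^2)$, and the last factor is nonincreasing. So the Wronskian is nonnegative. Hence $Z=-\xi/\xi'$ satisfies
$$Z\ge\frac2\pi\cot\frac{\pi\sigma}2,\qquad Z'=-1-\frac{\lambda Z^2}{J^2}\le-1-\frac{Z^2}{J^2}.$$
By (10),
$$\frac d{dy}\big(y^2Z(\sigma)\big)\le2yZ-\frac{y^2Z^2\sigma'}{J^2}-y^2\sigma'\le\frac{J^2}{\sigma'}-y^2\sigma'\le K'-y^2\sigma'.$$
Since $Z=O(1/\sigma)$, the function $y^2Z(\sigma(y))$ tends to $0$ as $y\to0$. Integration over $(0,1)$ proves (9). Q.E.D.

## 4 From One Dimension to $n$ Dimensions

We now prove Theorem 1.2 under (A). The Appendix deduces case (B).

We turn a counterexample into a solution of an Allen–Cahn equation and compare it with a travelling wave. The speed of the wave selects the drift $b$ of Section 3. The gradient estimate in Lemma 4.2 is of the type introduced by Modica [15], and by Kröger [10] and Bakry and Qian [2] for eigenfunctions.

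### 4.1 A Variational Problem and Its Travelling Wave

Suppose that (6) fails for some $\psi$ and $z$. Fix $z$, $C=C(z)$ and the mean $\theta$ of $\psi$ over $E$. Put $\alpha=\theta\cot z$, $\beta=(1-\theta)\cot z$, and
$$W(r)=r(1-r)+\alpha^2(1-r)+\beta^2r,\qquad r\in\mathbb R.$$
For any $[0,1]$-valued function $\tilde\psi$, with associated quantities $\tilde E,\tilde\theta,\tilde T$,
$$\int_{\tilde E}W(\tilde\psi)=\int\tilde\psi(1-\tilde\psi)+\big[\tilde T+\mu(\tilde E)(\tilde\theta-\theta)^2\big]\cot^2z.\tag{11}$$

Choose a smooth function $e$ on $\mathbb R$ and $r_1\in(0,1)$ such that:

- $e=0$ on $(-\infty,0]$ and $e''<0$ on $(0,r_1]$;
- $e''$ is bounded and $e'''>0$ on $(r_1,\infty)$;
- $\min e=e(1)=-1$.

To construct $e$, choose $e''$ of this shape with a positive limit and rescale both axes. Necessarily $e''(1)>0$. Put
$$W_\epsilon(r)=W(r)+\beta^2e\Big(\frac{r-1}\epsilon\Big)+\alpha^2e\Big(\frac{-r}\epsilon\Big).$$
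Throughout, $\epsilon$ is small and the constants in $O(\cdot)$ depend only on $z$, $\theta$ and $e$. The function $W_\epsilon$ equals $W$ on $[0,1]$ and is uniformly bounded on $[-2\epsilon,1+2\epsilon]$. It grows quadratically, is at least $-O(\epsilon)$ everywhere, and is $O(\epsilon)$ at $-\epsilon$ and $1+\epsilon$.

Consider
$$\mathcal J(u)=\int\big(|\nabla u|^2+W_\epsilon(u)\big)-C\Big(\int u\Big)\Big(1-\int u\Big).$$
By (11) and dominated convergence, $\mathcal J(-\epsilon+(1+2\epsilon)\psi)$ has a negative limit as $\epsilon\to0$. So there is $\delta_0>0$ such that, for all small $\epsilon$, a minimizer $u\in H^1(\mu)$ satisfies
$$\mathcal J(u)\le-\delta_0.\tag{12}$$
From now on $m=\int u$. By (12), $Cm(1-m)\ge\delta_0/2$, so $m$ stays in a compact subset of $(0,1)$. Also $u$ is not constant, because $W(m)\ge m(1-m)/\sin^2z\ge Cm(1-m)$.

The minimizer is a smooth solution of the Neumann problem
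$$\mathcal Lu=F(u),\qquad F=\tfrac12W_\epsilon'+\eta,\qquad\eta=C(m-\tfrac12).$$
We have $F'\le-1$ on $[-r_1\epsilon,1+r_1\epsilon]$. To the right of this interval $F'$ increases, and to the left it decreases. Thus $F$ has exactly three zeros. The outer ones are
$$u_-=-\epsilon+O(\epsilon^2),\qquad u_+=1+\epsilon+O(\epsilon^2),$$
and $F'(u_\pm)>0$. The strong maximum principle and Hopf's lemma give $u_-<u<u_+$.

For a smooth $F$ with exactly three zeros and positive slope at the outer two, the classical existence theorem for bistable fronts (Fife and McLeod [7]) gives $b\in\mathbb R$ and $\varphi:\mathbb R\to(u_-,u_+)$ with
$$\varphi''+b\varphi'=F(\varphi),\qquad\varphi'>0,\qquad\varphi(\pm\infty)=u_\pm,$$
and with $\varphi'$ decaying exponentially at both ends.

Put $N=\int\varphi'^2dx$ and $\omega=\varphi'^2/N$, and let $\Omega$ be the distribution function of $\omega$. Multiplying the equation by $2\varphi'$ and integrating gives
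$$W_\epsilon(\varphi)+2\eta\varphi=A_0+N(\omega+2b\Omega),\qquad A_0=W_\epsilon(u_-)+2\eta u_-=O(\epsilon).\tag{13}$$
At $+\infty$ this gives $Nb=\eta+O(\epsilon)$. It then shows that $\varphi'=O(1)$, and hence $N=\int\varphi'\,d\varphi=O(1)$.

For any probability density $\omega$ on $\mathbb R$ with distribution function $\Omega$, define
$$\mathcal N_\omega(\chi)=\int\Big[\tfrac12\omega(\chi)\big(1+|\nabla\chi|^2\big)+b\,\Omega(\chi)\Big].$$
If $\varphi(\chi)$ has mean $m$, then (13) yields
$$\mathcal J(\varphi(\chi))=A_0+2N\mathcal N_\omega(\chi)-Cm^2.\tag{14}$$
This identity holds both on $S$ and on the models of Section 3.

### 4.2 Comparison with the Model

**Lemma 4.1.** *For small $\epsilon$ we have $|b|<2$. If $L=\pi/\sqrt{1-b^2/4}$ and $\rho$ is the model density on $[0,L]$, then*
$$2N\rho(L)\ge Cm^2-O(\epsilon).\tag{15}$$

**Proof.** Take any $L$ with $b^2/4+\pi^2/L^2\ge1$. Choose $\tau$ so that $\varphi(x+\tau)$ has mean $m$ on the model. Truncation to $[0,1]$ changes this function by $O(\epsilon)$. Proposition 3.1 and (11) therefore give $\mathcal J(\varphi(\cdot+\tau))\ge-O(\epsilon)$. Since $\rho'=b\rho$,
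$$\mathcal N_\omega(x+\tau)=\big[\Omega(x+\tau)\rho(x)\big]_0^L\le\rho(L).$$
Now (14) gives (15), uniformly in $L$.

If $|b|\ge2$, we may let $L\to\infty$, and then $\rho(L)\to\max(b,0)$. Using $2Nb=C(2m-1)+O(\epsilon)$, we obtain
$$m^2\le\max(2m-1,0)+O(\epsilon).$$
This says $\min(m,1-m)^2=O(\epsilon)$, which is impossible. Q.E.D.

Fix $L$ as in Lemma 4.1. Put $\chi=\varphi^{-1}(u)$, $\Gamma=|\nabla\chi|^2$ and $q=\varphi''/\varphi'$. The function $\chi$ is smooth on $S$, satisfies the Neumann condition, and obeys
$$\mathcal L\chi=b+q(\chi)(1-\Gamma).\tag{16}$$

**Lemma 4.2.** *We have $q'\le0$ on $\mathbb R$ and $\Gamma\le1$ on $S$.*

**Proof.** The function $\tilde q=q+b/2$ satisfies $\tilde q'=\mathcal V-\tilde q^2$, where $\mathcal V=F'(\varphi)+b^2/4$. Since $|b|<2$, $\mathcal V$ is negative on a middle interval. It increases to the right of that interval and decreases to the left.

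Suppose $\tilde q'(x_1)>0$. Then $x_1$ is outside the middle interval, and by reflection we may take it to be on the right. From $\tilde q''=\mathcal V'-2\tilde q\tilde q'$ we see that $\tilde q'$ stays positive on $[x_1,\infty)$. So $\tilde q$ increases with $\tilde q^2<\mathcal V$, and it must converge to $\sqrt{\mathcal V(\infty)}>|b|/2$. Then $\varphi'$ grows exponentially, a contradiction. Thus $q'\le0$.

Bochner's formula, the curvature assumption and (16) give
$$\tfrac12\mathcal L\Gamma\ge\nabla\chi\cdot\nabla\mathcal L\chi=q'(\chi)\Gamma(1-\Gamma)-q(\chi)\nabla\chi\cdot\nabla\Gamma.$$
Hence $\mathcal L\Gamma+2q(\chi)\nabla\chi\cdot\nabla\Gamma\ge0$ on $\{\Gamma>1\}$. On the boundary, convexity and the Neumann condition imply that the outward derivative of $\Gamma$ is nonpositive.

Multiply by $\omega(\chi)(\Gamma-1)_+$ and integrate. Since $\omega'=2q\omega$, we get $\int_{\{\Gamma>1\}}\omega(\chi)|\nabla\Gamma|^2\le0$. So $(\Gamma-1)_+$ is constant. It vanishes at a maximum point of $\chi$. Q.E.D.

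Let $\varphi_0$ be the increasing first Neumann eigenfunction of the model, normalized by $\int_0^L\varphi_0'^2dx=1$. Thus $\varphi_0''+b\varphi_0'=-\varphi_0$, and $\varphi_0'$ is a multiple of $e^{-bx/2}\sin(\pi x/L)$. Extend $\varphi_0$ by constants outside $[0,L]$. Put $\omega_0=\varphi_0'^2$, with distribution function $\Omega_0$.

Define functions on $[0,1]$, vanishing at both ends, by
$$I(\Omega)=\omega,\qquad I_0(\Omega_0)=\omega_0.$$
Both are concave, since $\omega$ and $\omega_0$ are log-concave.

**Lemma 4.3.** *We have $I\ge I_0-O(\sqrt\epsilon)$ on $[0,1]$.*

**Proof.** The function $\varphi_0'$ solves $g''+bg'+g=0$ and vanishes at $0$ and $L$. Hence $\int_0^1I_0'^2=4\int_0^L\varphi_0''^2=4$. So $I_0$ is Hölder continuous with exponent $\frac12$ and constant $2$, whatever $b$ is.

On the interval $X=\{0\le\varphi\le1\}$, the function $\varphi'$ is a positive solution of the same equation. There it is a multiple of a translate of $\varphi_0'$. Write $\Omega(X)=[a_1,a_2]$. Then there are $0\le a_1'<a_2'\le1$ such that, for $0\le r\le1$,
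$$I\big(a_1+r(a_2-a_1)\big)=\frac{a_2-a_1}{a_2'-a_1'}\,I_0\big(a_1'+r(a_2'-a_1')\big)\ge(a_2-a_1)I_0(r).\tag{17}$$
The inequality holds because $I_0$ is concave and nonnegative.

The function $G=\varphi'\circ\varphi^{-1}$ is concave on $(u_-,u_+)$ by Lemma 4.2. So $N=\int G\ge\frac12\max G$, and
$$1-(a_2-a_1)=\frac1N\int_{(u_-,u_+)\setminus[0,1]}G=O(\epsilon).$$
The lemma follows on $[a_1,a_2]$ from (17) and Hölder continuity. Outside $[a_1,a_2]$ we have $I\ge0$ and $I_0=O(\sqrt\epsilon)$. Q.E.D.

**Proof of Theorem 1.2 under (A).** The equation for $\varphi_0$ gives $\omega_0+2b\Omega_0=\varphi_0(0)^2-\varphi_0^2$ on $\mathbb R$. Therefore, for any $\tilde\chi$,
$$2\mathcal N_{\omega_0}(\tilde\chi)=\varphi_0(0)^2+\int\big(|\nabla\varphi_0(\tilde\chi)|^2-\varphi_0(\tilde\chi)^2\big).$$
On the model with $\tilde\chi=x$, the integral vanishes and $\mathcal N_{\omega_0}=\rho(L)$. Thus $\varphi_0(0)^2=2\rho(L)$.

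On $S$, choose $\tau$ with $\int\varphi_0(\chi+\tau)=0$. Since $S$ has spectral gap $1$,
$$\mathcal N_{\omega_0}(\chi+\tau)\ge\rho(L).\tag{18}$$

Put $\xi=\Omega-\Omega_0(\cdot+\tau)$. Multiplying (16) by $\xi(\chi)$ and integrating gives
$$\int\big[\xi'(\chi)\Gamma+b\xi(\chi)+q(\chi)\xi(\chi)(1-\Gamma)\big]=0.$$
Consequently
$$\mathcal N_\omega(\chi)-\mathcal N_{\omega_0}(\chi+\tau)=\frac12\int(1-\Gamma)\,(\xi'-2q\xi)(\chi).\tag{19}$$
At a point $x$, write $a=\Omega(x)$ and $a'=\Omega_0(x+\tau)$. Since $I'(a)=2q(x)$, concavity and Lemma 4.3 give
$$\xi'-2q\xi=I(a)+I'(a)(a'-a)-I_0(a')\ge I(a')-I_0(a')\ge-O(\sqrt\epsilon).$$
Also $0\le1-\Gamma\le1$. So (18) and (19) imply $\mathcal N_\omega(\chi)\ge\rho(L)-O(\sqrt\epsilon)$.

By (14), (15) and $N=O(1)$, we conclude that $\mathcal J(u)\ge-O(\sqrt\epsilon)$. This contradicts (12). Q.E.D.

## 5 From the Three-Set Inequality to Positive Time

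We prove Theorem 1.1 with a Lyapunov function built from the interval. Fix $t>0$. We may assume $0<v<1$. For $s>0$, let $H_s$, $Y_s$ and $K_s$ be the objects of Section 2 for $u_s=P^sf$.

**Lemma 5.1.** *Suppose $\Phi(0)=\Phi'(0)=0$ and $\Phi''$ is Lipschitz on $[0,1]$. Then*
$$\frac d{ds}\mathbb E\Phi(Y_s)=-\int\Phi''\,dK_s.$$

**Proof.** For $y>0$,
$$\int_0^yH_s^*=\min_a\int_a^{a+y}H_s,$$
and the minimum is attained only at $a=a_-(y)$. The last integral equals $\bar v^{-1}\int\Theta(u_s)$ for a function $\Theta$ with $\Theta''=1_{(a,a+y)}$. Its $s$-derivative is
$$\frac1{\bar v}\int\Theta'(u_s)\mathcal Lu_s=-\frac1{\bar v}\int_{\{a<u_s<a+y\}}|\nabla u_s|^2.$$
The left side is jointly continuous in $(a,s)$. The envelope theorem therefore gives $\partial_s\int_0^yH_s^*=-K_s([0,y))$. To finish, integrate by parts in
$$\mathbb E\Phi(Y_s)=\int_0^1\Phi''(y)\big(H_s^*(y)-y\big)\,dy.$$
Q.E.D.

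### 5.1 The Interval

The Neumann heat flow on $[-\pi/2,\pi/2]$ started from $\operatorname{sign}x$ is
$$U_s(x)=\frac4\pi\sum_{j\ \mathrm{odd}}\frac{e^{-j^2s}}j\sin jx.$$
Jacobi's product formula for $\vartheta_2$ [16, §21.3] gives $U_s'(x)=R_s(\sin x)\cos x$, where
$$R_s(p)=\frac4\pi e^{-s}\prod_{n\ge1}(1-e^{-8ns})\big[(1+e^{-8ns})^2-4e^{-8ns}p^2\big].$$
We use two consequences. The function $R_s$ is positive and decreasing on $[0,1]$. Also
$$e^sR_s(1)=\frac4\pi\prod_{n\ge1}(1-e^{-8ns})^3$$
increases with $s$.

Extend $R_s$ by $R_s(p)=R_s(1)$ for $p\ge1$, and put $Q_s(p)=\int_0^pR_s$. Then $U_s(x)=Q_s(\sin x)$, and
$$\partial_sQ_s\ge(1-p^2)R_s'-pR_s\qquad(p\ge0).\tag{20}$$
For $p\le1$ this is the heat equation and holds with equality. For $p>1$ it follows from $\partial_sQ_s(1)=-R_s(1)$ and $\partial_sR_s(1)\ge-R_s(1)$.

For $0<s\le t/2$, define
$$\phi_s=Q_s^{-1},\qquad w=R_sR_{t-s},\qquad\Phi(s,y)=\int_0^yQ_{t-s}(\phi_s(r))\,dr.$$
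The function $\Phi$ is nonnegative and $C^1$, with $\Phi(t/2,y)=y^2/2$. Its second derivative in $y$ is Lipschitz and equals
$$\partial_y^2\Phi=w(\phi_s)\,\phi_s'^2.\tag{21}$$
Write a dot for the derivative of $Q$ in its time index. By (20),
$$\frac d{dp}\big[(\partial_s\Phi)(s,Q_s(p))\big]=-R_s\dot Q_{t-s}-R_{t-s}\dot Q_s\le-\big((1-p^2)w\big)'.$$
Therefore
$$(\partial_s\Phi)(s,Q_s(p))\le w(0)-(1-p^2)w(p),\tag{22}$$
with equality for $p\le1$.

Put $\mathcal F(s)=\frac2\pi\int_0^{\pi/2}\Phi(s,U_s(x))\,dx$. Since $\partial_y\Phi(s,U_s)=U_{t-s}$, the equality case of (22) and an integration by parts give
$$\mathcal F'(s)=w(0)-\frac4\pi\int_0^1w(p)\sqrt{1-p^2}\,dp.\tag{23}$$
Parseval's identity gives $\mathcal F(t/2)=\Psi(t)/2$.

### 5.2 Proof of Theorem 1.1

Fix $s$. Let $\Lambda$ be the signed measure on $[0,\infty)$ defined by
$$\int g\,d\Lambda=\int g(\phi_s)\,\phi_s'^2\,dK_s+\mathbb E\big[g(\phi_s(Y_s))\,(1-\phi_s(Y_s)^2)\big].$$

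For $0<p<1$, apply Lemma 2.1 with $\phi=\phi_s$ and $D=p$, and then apply (6) to $\psi/D$ with $\sin z=p$. By part (a), $M=\bar v$ for every $p$. Parts (b)–(d) then give
$$\Lambda([0,p))\ge\frac4\pi\int_0^p\sqrt{1-r^2}\,dr.$$
By (8), the total mass of $\Lambda$ is at least $1$. Since $w$ is positive, nonincreasing, and constant on $[1,\infty)$,
$$\int w\,d\Lambda=w(1)\Lambda([0,\infty))-\int_0^1w'(p)\Lambda([0,p))\,dp\ge\frac4\pi\int_0^1w(p)\sqrt{1-p^2}\,dp.$$
Lemma 5.1 and (21)–(23) now imply
$$\frac d{ds}\mathbb E\Phi(s,Y_s)\le w(0)-\int w\,d\Lambda\le\mathcal F'(s).$$
Because $\mathcal F\ge0$ and $Y_s\le1$, it follows that for every $s<t/2$,
$$\tfrac12\big(\mathbb EY_{t/2}^2-\Psi(t)\big)\le\mathbb E\Phi(s,Y_s)-\mathcal F(s)\le\Phi(s,1)\le R_{t-s}(0)\int_0^1\phi_s(y)\,dy.\tag{24}$$

Let $s\to0$. For $y<1$ we have $\phi_s(y)\to0$, since $U_s(x)\to1$ for $0<x\le\pi/2$. Moreover,
$$1-Q_s(1)=\int_0^sR_r(1)\,dr\le(e^s-1)R_s(1),$$
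so $\phi_s(1)\le e^s$. The right side of (24) therefore tends to $0$ by dominated convergence.

Thus $\mathbb EY_{t/2}^2\le\Psi(t)$. By (8) this is (2). The bounds on $k_t$ and $h_t$ follow from (1). Q.E.D.

## 6 Applications and Examples

We return to a general value of $c$. All statements below are unchanged if the generator is multiplied by a constant. Poisson summation gives
$$1-\Psi(r)\sim\frac4{\pi^{3/2}}\sqrt r\qquad(r\to0).$$

**Corollary 6.1.** *Under (A) or (B), both limit Cheeger bounds $k_0^2/8$ and $h_0^2/2$ lie in $[2c/\pi^3,\,c]$. The lower endpoint is optimal.*

**Proof.** The upper bounds are those of [17]. For the lower bounds, divide the inequalities of Theorem 1.1 by $\sqrt t$ and let $t\to0$. The interval gives equality. Q.E.D.

**Corollary 6.2.** *Assume (A) or (B), and let $X_t$ be the stationary process.*

*(a) For all sets $A,B$ with measures in $(0,1)$, the correlation of $1_A(X_0)$ and $1_B(X_t)$ is at most $\Psi(ct)$ in absolute value.*

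*(b) If an initial distribution has density $g\le\Theta$ with respect to $\mu$, then $\|P^tg-1\|_2^2\le(\Theta-1)\Psi(2ct)$.*

*(c) Every eigenfunction $\phi$ of $-\mathcal L$ with eigenvalue $c$ satisfies $\|\phi\|_1\le\frac{2\sqrt2}\pi\|\phi\|_2$.*

*The interval gives equality in all three statements, with $\Theta=2$ in (b).*

**Proof.** Part (a) follows from (2) and Cauchy–Schwarz. For (b), take $f=g/\Theta$. For (c), take $f=1_{\{\phi>0\}}$ and project onto $\phi$. This gives
$$e^{-ct}\|\phi\|_1^2\le\Psi(ct)\|\phi\|_2^2,$$
and we let $t\to\infty$. Q.E.D.

**Remark.** Under (A) or (B), $\int_AP^t(x,A^c)\,\mu(dx)\le\sqrt{t/\pi}\,\mathrm{Per}(A)$; see [6, (49)]. Letting $t\to0$ in Theorem 1.1 therefore gives
$$\mathrm{Per}(A)\ge\frac4\pi\sqrt c\,\mu(A)\mu(A^c).$$
This implies the sharp Buser inequality of Lai and Sun [11], now also for weighted manifolds and convex domains.

**Example 6.3 (boxes and prisms).** Let $S=(0,d)\times S'$ carry the uniform measure, where $S'$ is a bounded convex domain with Neumann gap at least $\pi^2/d^2$. This includes every box whose longest side is $d$. The set $A=\{x_1<d/2\}$ gives equality in Theorem 1.1, so
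$$k_t=2h_t=1-\Psi(ct)\qquad\text{for all }t>0.$$
One set attains both infima at all times. Hence the limit $t\to0$ and the infimum over sets commute, which is what [17] calls the $k$- and $h$-conditions.

For the cube $[0,d]^n$ with generator $\frac{\sigma^2}2\Delta$, the limit Cheeger bound is exactly $\sigma^2/(\pi d^2)$ in every dimension. The limit path bound of [17, Theorem 4.1] for the same process decays exponentially in $n$.

**Example 6.4 (flat tori).** Let $S$ be any flat torus, and let $\xi$ be a shortest nonzero vector of its dual lattice. Then $c=4\pi^2|\xi|^2$. The slab $\{x:\xi\cdot x\in[0,\frac12)\bmod1\}$ gives equality in Theorem 1.1. So the conclusions of Example 6.3 about $k_t$, $h_t$ and the two conditions hold here too. In dimension one this is Yuen's modulo diffusion.

## 7 Conclusion and Future Research

Among the diffusions satisfying (A) or (B) with a given spectral gap, the interval minimizes the conductance at every time. Curvature enters the proof only through Theorem 1.2. Section 5 shows that this stationary inequality alone implies the finite-time bound.

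Several questions remain. We have not classified the cases of equality; one expects a local splitting, as in the rigidity theorem of [11]. It would be interesting to find the extremal processes under a nonzero curvature bound, and to treat nonsmooth metric measure spaces. Finally, the comparison concerns the exact transition kernel. We do not know a corresponding sharp statement for its Metropolis approximations.

## Appendix

**Proof of Theorem 1.2 under (B).** Choose bounded smooth convex domains $S_j$ increasing to $S$. After a translation, all of them contain a fixed ball $B_0$ centered at the origin. Their closures, with the conditioned measures, satisfy (A). Let $c_j$ be their gaps. All integrals in (4) converge as $j\to\infty$, so it suffices to show that $\liminf c_j\ge c$.

Suppose instead that $c_j\to c'<c$ along a subsequence. Choose first eigenfunctions $f_j$ with $\int_{S_j}f_j^2=1$, and choose $a,a'>0$ with $c'<a'^2<a^2<c$.

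The Poincaré inequality, applied to truncations of $e^{a|x|}$, gives $\int e^{2a|x|}<\infty$. For $x\in S$, convexity gives $V\le\frac12V(x)+\mathrm{const}$ on the ball $\frac12(x+B_0)\subset S$. Integrating $e^{2a|\cdot|-V}$ over this ball shows that $V(x)\ge2a|x|-\mathrm{const}$. By convexity again, there is $R$ such that
$$-\partial_r\log(r^{n-1}e^{-V})\ge2a'\qquad\text{on }S\cap\{|x|\ge R\}.$$
Integration by parts along rays then gives
$$a'^2\int_{S_j}g^2\le\int_{S_j}|\nabla g|^2$$
whenever $g$ vanishes on $\{|x|\le R\}$. The boundary term at the outer end of each ray has the favorable sign.

Take $g=\gamma f_j$, where $\gamma$ is a Lipschitz cutoff equal to $0$ for $|x|\le R$ and to $1$ for $|x|\ge R+1$. The eigenvalue equation yields
$$(a'^2-c_j)\int_{S_j}\gamma^2f_j^2\le\int_{S_j}|\nabla\gamma|^2f_j^2.$$
Hence the integral of $f_j^2$ over $S_j\cap\{|x|<R+1\}$ is bounded away from zero. These convex sets satisfy a uniform cone condition, so the $f_j$ are uniformly bounded in $L^p$ on them for some $p>2$ (see [9]).

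By Rellich's theorem, a subsequence converges in $L^2_{\mathrm{loc}}(S)$ to a function $f\ne0$. After extension by zero, $f_j$ and $\nabla f_j$ also converge weakly in $L^2(\mu)$, to $f$ and $\nabla f$. Thus $f\in H^1(\mu)$, $\int f=0$, and
$$\int\nabla f\cdot\nabla g=c'\int fg\qquad\text{for all }g\in H^1(\mu).$$
Taking $g=f$ gives $c\le c'$, a contradiction. Q.E.D.
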